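# Minimax ReLU Sieve Estimation for Time Series in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network sieves are used for financial time series because their convergence rates deteriorate slowly with the dimension. For functions with a finite first Fourier moment and β-mixing data, Ratz (2022) states the squared error rate $(n/\log n)^{-(d+3)/(2d+4)}$. For independent data and fixed $d$, Ma and Yang (2026) found the minimax rate up to logarithms, using deep networks. We determine the minimax risk up to constants that depend on neither $n$ nor $d$, and attain it with one hidden ReLU layer. For every convex support and $d\le\log n$ it is
$$\sqrt{\frac{\log(1+d)}{d}}\;n^{-\frac{d+2}{2d+2}}+n^{-\frac1{1+\theta}},\qquad \theta=\frac1\xi+\frac2q<1,$$
except at one critical value of $\theta$. Here $\xi$ is the mixing exponent and $q$ the number of error moments. We also find the risk for the least favourable support in every dimension $d\le n$, including non-summable mixing and infinite variance. The results cover Fourier moments of any order, and conditional Value-at-Risk without moment conditions.

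**Keywords:** Sieve Estimation, Neural Networks, Barron Class, Minimax Risk, β-Mixing, Value-at-Risk

## 1 Introduction

A risk forecast typically draws on many predictors, observed along a single dependent and heavy-tailed series. Artificial Neural Networks (ANNs) are attractive here because, on the Fourier class of Barron (1993), their squared error decreases roughly like $n^{-1/2}$ in any dimension. An exponent alone says little about high dimensions, however. A constant of size $2^d$ makes such a bound empty once $d$ reaches $\log n$.

The theory has improved the exponent in several steps. Barron (1994) obtained a risk of order $\sqrt{d\log n/n}$ for independent data. Chen and White (1999) and Chen, Racine and Swanson (2001) gave faster rates for mixing data, and Ratz (2022, Proposition 2.5) states the squared rate $(n/\log n)^{-(d+3)/(2d+4)}$ for single hidden layer ReLU sieves. Lower bounds appear in Yang and Barron (1999) and Klusowski and Barron (2017). Building on Siegel and Xu (2022), Ma and Yang (2026) recently identified the minimax exponent $(d+2s)/(2d+2s)$ for $s$ Fourier moments. They use networks of depth $(\log n)^2$, independent observations and errors with exponential-type tails. Their upper and lower bounds differ by powers of $\log n$, and their constants depend on $d$.

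This article determines the risk jointly in the sample size and the dimension, for polynomially mixing data with finitely many error moments. For fixed $d$ this closes the logarithmic gap. For $d\le\log n$ the dependence on the dimension turns out to be the same for all convex supports. Beyond $\log n$ a second regime begins, which we determine for the least favourable support. Dependence and heavy tails add one explicit term, which we show to be unavoidable. A related trade-off between dependence and complexity was found for empirical processes by Deb and Mukherjee (2024).

Section 2 defines the sieve and gives its rate. Section 3 gives matching lower bounds and compares them with earlier rates. Section 4 treats Value-at-Risk, and Section 5 concludes. The proofs, and the origins of the techniques they use, are in the Appendix.

## 2 Formalization of the Estimation

### 2.1 The Function Class

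Let $\chi\subset\mathbb R^d$ be compact, contain the origin and span $\mathbb R^d$. As in Barron (1993), frequencies are measured by
$$|\omega|_\chi=\max_{z\in\chi}|\omega'z|,$$
so that the units of the predictors play no role. For the Euclidean unit ball this is the Euclidean norm.

**Definition 2.1 (Barron ball).** For $s>0$, $\mathcal B^s(\chi)$ consists of the functions on $\chi$ of the form
$$\phi(z)=\int\cos(\omega'z+b)\,\varsigma(d\omega,db),\qquad \int(1+|\omega|_\chi)^s\,d|\varsigma|\le1,$$
where $\varsigma$ is a signed measure.

The case $s=1$ is the class of Barron and Ratz. Their weight $|\omega|_\chi$, together with a bound on $|\phi(0)|$, gives the same ball up to absolute constants. Indeed, for $0<r\le1$ the function $x\mapsto(e^{irx}-1)/r$, multiplied by a fixed smooth cutoff equal to one on $[-1,1]$, has uniformly bounded zeroth and first Fourier moments.

### 2.2 The Sieve

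Let $\mathrm c_N$ be the piecewise linear interpolant of the cosine at the knots $N^{-1/2}\mathbb Z$. Then $|\mathrm c_N-\cos|\le1/(8N)$. Define
$$\Theta_N=\Big\{\sum_{j=1}^Na_j\,\mathrm c_N(\omega_j'z+b_j):\ \sum_j|a_j|(1+|\omega_j|_\chi)^s\le1,\ \ |\omega_j|_\chi\le N^{\frac1{2s}},\ \ b_j\in[0,2\pi]\Big\}.$$
A piecewise linear function needs one ReLU unit per knot. On $\chi$, every member of $\Theta_N$ is therefore a single hidden layer ReLU network with at most $4N^{3/2+1/(2s)}$ units. The units share their weights in $N$ groups, which leaves $N(d+2)$ free parameters. The estimator is any measurable minimizer
$$\hat\phi\in\arg\min_{\phi\in\Theta_N}\sum_{t=1}^n\ell\big(Y_t-\phi(z_t)\big),\tag{2.1}$$
with $\ell(v)=v^2$ until Section 4.

### 2.3 Rate of Convergence

Let $\beta(\tau)$ be the total variation distance between the joint law of the observations at times $t\le0$ and $t\ge\tau$ and the product of their two laws.

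**Assumption 2.1 (Dependence).** The series $(z_t,Y_t)$ is strictly stationary, and $\beta(\tau)\le\beta_0\tau^{-\xi}$ for all $\tau\ge1$, where $\beta_0,\xi>0$.

**Assumption 2.2 (Model).** $Y_t=\phi_0(z_t)+u_t$, with $z_t\in\chi$ and $\phi_0\in\mathcal B^s(\chi)$.

**Assumption 2.3 (Errors).** $\mathbb E[u_t|z_t]=0$ and $\|u_t\|_{L^q}\le1$ for some $q\in(1,\infty]$.

The law $\mu$ of $z_t$ is arbitrary, and the errors may be heteroskedastic and serially dependent. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. Throughout, $n\ge3$ and $1\le d\le n$. Unless stated otherwise, constants $c,C$ depend only on $s,\beta_0,\xi,q$. In particular they do not depend on $n$, $d$, $\chi$ or $\mu$.

The rate has two parts. The first is
$$\mathcal R=k_*^{-s}\sqrt{\frac{d\log(1+k_*\wedge d)}{n}},\qquad 
k_*=\begin{cases}d\,n^{1/(2d+2s)},&d\le\log n,\\[1mm] \dfrac{\log n}{\log(ed/\log n)},&d>\log n.\end{cases}$$
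Note that $k_*\ge1/2$. The second part is the cost of dependence and heavy tails. With $\theta=1/\xi+2/q$, put
$$\mathcal E=\begin{cases}n^{-1/(1+\theta)},&\theta<1,\\ (d/n)^{\kappa},&\theta>1,\end{cases}\qquad \kappa=\frac{1-1/q}{1+1/\xi}.$$

**Theorem 2.2 (Risk of the ReLU sieve).** Let Assumptions 2.1–2.3 hold and let $\theta\notin\{1,\ d/(d+2s)\}$. Then for every $N\ge1$,
$$\mathbb E\|\hat\phi-\phi_0\|^2\le C\,(\mathcal R+\mathcal E+N^{-1}).$$
If $\theta=d/(d+2s)$, the bound holds with an extra factor $(\log n)^3$.

Any $N\ge1/(\mathcal R+\mathcal E)$ gives the full rate. So does $N=n$, which requires no knowledge of $\xi$ or $q$.

### 2.4 A Partially Linear Model

**Corollary 2.3 (Semiparametric sieve).** Let $Y_t=x_t'\zeta_0+\phi_0(z_t)+u_t$, where $|x_t|_\infty\le1$ and $|\zeta_0|_1\le1$. Impose the assumptions above with $(x_t,z_t)$ as predictors, and minimize (2.1) jointly over $|\zeta|_1\le1$ and $\phi\in\Theta_N$. Then Theorem 2.2 holds for $x'\hat\zeta+\hat\phi(z)$, with $C$ depending also on the dimension of $x_t$. If $\mathbb E\,\mathrm{Var}(x_t|z_t)\succeq\sigma^2I$ with $\sigma>0$, it holds for $\hat\phi$ itself, with $C$ depending also on $\sigma$.

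## 3 Finite Sample Optimality

### 3.1 Lower Bounds

The minimax risk is the infimum, over all estimators, of the supremum of $\mathbb E\|\hat\phi-\phi_0\|^2$ over all processes that satisfy Assumptions 2.1–2.3.

**Theorem 3.1 (Minimax risk).** The minimax risk is at least $c(\mathcal R+\mathcal E)$ in each of the following cases:

1. $\chi$ is any convex body containing the origin, $d\le\log n$ and $\theta<1$.
2. $\chi$ is the unit $\ell_1$ ball, $d\le n$ and $\theta\ne1$.

The term $\mathcal R$ is already needed for independent data, in case 1 with $z_t$ uniform on $\chi$.

Away from the two excluded values of $\theta$, the sieve (2.1) is thus minimax in both cases. In particular, the largest minimax risk over all supports has order $\mathcal R+\mathcal E$ for every $d\le n$.

### 3.2 High Dimensional Estimation

For $s=1$ the first term behaves as follows.

| Dimension | Order of $\mathcal R$ |
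|---|---|
| $d\le\log n$ | $\sqrt{\log(1+d)/d}\;\,n^{-(d+2)/(2d+2)}$ |
| $d\asymp\log n$ | $\sqrt{\log\log n/(n\log n)}$ |
| $d\asymp(\log n)^a,\ a>1$ | $\sqrt{d/n}\;(\log\log n)^{3/2}/\log n$ |
| $d\asymp n^a,\ 0<a\le1$ | $\sqrt{d/n}$ |

The constant in front of the fixed-dimension rate tends to zero as $d$ grows. Also, $\mathcal R\le C\sqrt{d/n}$ throughout, so the logarithm in the bound of Barron (1994) is never needed.

### 3.3 Comparison to Earlier Rates

Fix $d$. The risk has the order $n^{-(d+2s)/(2d+2s)}$ of independent data when $\theta<d/(d+2s)$. It is polynomially larger when $\theta>d/(d+2s)$.

Now take $s=1$ and $\xi>2$, as in Ratz (2022). If $q>4\xi/(\xi-2)$, as is the case for Gaussian errors, then $\theta<1/2$. For $d\ge2$ the exponent improves from $(d+3)/(2d+4)$ to the optimal $(d+2)/(2d+2)$. For $d=1$ it improves from $2/3$ to the optimal $\min\{3/4,1/(1+\theta)\}$.

The statement of Ratz's proposition imposes only a constant conditional variance on the errors, although its proof uses a higher moment. Some further condition is needed for a uniform result.

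**Proposition 3.2 (A finite variance is not enough).** Fix $d$, and let $s=1$ and $\chi=[0,1]^d$. Replace Assumption 2.3 by $\mathbb E[u_t|z_t]=0$ and $\mathbb E[u_t^2|z_t]=1$. For large $n$ the minimax risk is at least
$$c_d\,n^{-1/(1+1/\xi+d/(d+2))}.$$
When $\xi<(d+2)(d+3)/2$, this is of larger order than $(n/\log n)^{-(d+3)/(2d+4)}$.

## 4 Nonparametric VaR

Let $Y_t$ be a return and $\phi_0(z_t)$ its conditional $\alpha$-quantile, so that $-\phi_0(z_t)$ is the Value-at-Risk. In (2.1) we now use the check loss $\ell(v)=v(\alpha-\mathbf 1\{v<0\})$.

**Assumption 4.1 (Errors near the quantile).** The conditional distribution function of $u_t$ satisfies
$$c_0|v|\le|F(v|z_t)-\alpha|\le|v|/c_0\qquad\text{for }|v|\le c_0 .$$
The constant $c_0>0$ is small enough that a unit-variance normal law with $\alpha$-quantile zero qualifies.

**Theorem 4.1 (Minimax risk for VaR).** With the check loss, and with Assumption 4.1 in place of Assumption 2.3, Theorem 2.2, Corollary 2.3 and Theorem 3.1 hold with $q=\infty$. The constants may also depend on $\alpha$ and $c_0$.

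No moment of the returns is required. For $s=1$, $\xi>2$ and $2\le d\le\log n$, the minimax risk on every convex support is of order $\sqrt{\log(1+d)/d}\;n^{-(d+2)/(2d+2)}$. This covers the semiparametric CAViaR model of Ratz (2022) without its lagged-quantile term.

## 5 Conclusion

One hidden ReLU layer suffices to estimate conditional means and quantiles in Barron's class at the minimax rate, with sharp dependence on the dimension, the mixing rate and the error tails. The sieve used here is wider than that of Ratz (2022) and ties its weights. We make no claim about the narrower sieve, or about computing (2.1) by gradient descent. Three questions remain open: the exact risk at the two critical values of $\theta$, the risk for a prescribed support such as the cube when $d\gg\log n$, and recursive quantile models.

## 6 Appendix

We treat the two losses together, so Theorem 4.1 is proved along the way. Write $\mathcal G=2\mathcal B^s(\chi)$. Suprema over $g$ run over $\mathcal G$, whose members satisfy $|g|\le2$. For integers $k\ge1$ and real $x\ge0$ put
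$$D_k=\binom{d+k}{d},\qquad a_k=k^{-s}\sqrt{d\log(1+k\wedge d)},$$
$$\Lambda(x)=\min\Big\{\sqrt{dx},\ \min_{k\ge1}\big(D_k+a_k\sqrt x\big)\Big\}.$$

### 6.1 Gaussian Complexity of the Barron Ball

The first step below is a weighted form of Maurey's sampling argument, in the spirit of Huang, Cheang and Barron (2008) and Bellec (2017).

**Claim 1 (Gaussian bound).** Let $\rho$ be a finitely supported measure on $\chi$ of mass $M$. Let $G$ be the centred Gaussian process whose covariance is the inner product of $L^2(\rho)$. For all $\lambda>0$ and $k\ge1$,
$$\mathbb E\sup_g\{G(g)-\lambda\|g\|_\rho^2\}\le C\big(D_k/\lambda+a_k\sqrt M\big),\qquad \mathbb E\sup_gG(g)\le C\sqrt{dM}.$$

*Proof. Step 1: a countable dictionary.* Let $\|\psi_i\|_\rho\le1$ and $L_i\ge\log2$. For $w_i\ge0$ with $\sum w_i\sqrt{L_i}<\infty$, write $f_w=\sum w_i\psi_i$. We show that
$$\mathbb E\sup_w\Big\{G(f_w)-\lambda\|f_w\|_\rho^2-\sum_iw_i\sqrt{2L_i}\Big\}\le\frac1\lambda\sum_ie^{-L_i}.\tag{6.1}$$
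By continuity it suffices to treat finitely supported $w$. Put $\eta_i=\lambda^{-1}\sqrt{L_i/2}$. For a finitely supported vector $K$ of nonnegative integers, let $f^K=\sum\eta_iK_i\psi_i$ and
$$J(K)=G(f^K)-\lambda\|f^K\|_\rho^2-\frac1{2\lambda}\sum_iL_iK_i .$$
Draw the $K_i$ independently from Poisson laws with means $w_i/\eta_i$. Then $f^K$ has mean $f_w$, and its mean squared norm is at most $\|f_w\|_\rho^2+\sum\eta_iw_i$. The expression in braces in (6.1) is therefore at most the average of $J(K)$, and hence at most $\sup_KJ(K)$.

For fixed $K$ we have $\mathbb Ee^{2\lambda J(K)}=e^{-\sum L_iK_i}$. Jensen's inequality gives
$$\mathbb E\sup_KJ(K)\le\frac1{2\lambda}\log\prod_i(1-e^{-L_i})^{-1}\le\frac1\lambda\sum_ie^{-L_i}.$$

*Step 2: polynomials.* Let $\Pi$ be the orthogonal projection in $L^2(\rho)$ onto the polynomials of degree at most $k$, and let $Q=I-\Pi$. The expression $G(g)-\lambda\|g\|_\rho^2$ is the sum of the same expressions in $\Pi g$ and in $Qg$. Since $\Pi$ has rank at most $D_k$, the first has expected supremum at most $D_k/(4\lambda)$.

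*Step 3: the remainder.* Every $g\in\mathcal G$ is an integral of functions $(1+|\omega|_\chi)^{-s}\psi(\omega'z)$, with $\psi\in\{\pm\cos,\pm\sin\}$, against a positive measure of mass at most 4.

Given $\omega$, let $j\ge0$ be the least integer with $1+|\omega|_\chi\le2^jk/6$. For $l\ge0$ let $\omega_l$ be a nearest point to $\omega$ in a fixed maximal $2^{-l}$-separated subset of $(\mathbb R^d,|\cdot|_\chi)$. Then $|\omega_l|_\chi\le2^jk/6$, and $\psi(\omega'z)=\sum_{l\ge0}\Delta_l(z)$, where
$$\Delta_0=\psi(\omega_0'z),\qquad\Delta_l=\psi(\omega_l'z)-\psi(\omega_{l-1}'z),\qquad|\Delta_l|\le3\cdot2^{-l}.$$
We claim that
$$(1+|\omega|_\chi)^{-s}\|Q\Delta_l\|_\rho\le C\,2^{-l-js}k^{-s}\sqrt M.\tag{6.2}$$
For $j\ge1$ this follows from $1+|\omega|_\chi>2^jk/12$. For $j=0$, subtract from $\psi$ its Taylor polynomial of degree $k$, which does not change $Q\Delta_l$. On $[-k/6,k/6]$ the remainder and its derivative are at most $(k/6)^k/k!\le2^{-k}$ in absolute value. This gives (6.2).

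Fix $j$ and $l$. By comparison of volumes there are at most $(2^{j+l+1}k)^d$ choices of $\omega_l$, and at most $4^d$ choices of $\omega_{l-1}$ given $\omega_l$. So there are at most $(32\cdot2^{j+l}k)^d$ functions $\Delta_l$. As dictionary take the nonzero $Q\Delta_l$, normalized and indexed also by $(j,l)$, with weights
$$L=2d\log\big(32\cdot2^{j+l}(k\wedge d)\big)\le C(1+j+l)\,d\log(1+k\wedge d).$$
Since $D_k\ge(k/(k\wedge d))^d$, we have $\sum_ie^{-L_i}\le D_k\sum_{j,l}2^{-j-l}=4D_k$. By (6.2), every $Qg$ equals some $f_w$ with $\sum w_i\sqrt{2L_i}\le Ca_k\sqrt M$. Now (6.1) proves the first bound.

For the second bound take $k=1$ and $\lambda=\sqrt{d/M}$, and use $\|g\|_\rho^2\le4M$. ∎

**Claim 2 (Behaviour of $\Lambda$).**

(a) $\Lambda(n)\le Cn\mathcal R$.

(b) Let $1\le d_0\le d$ be an integer and $\gamma=d_0/(2d_0+2s)$. Then $\Lambda(x/y)\le C_{d_0,s}\,y^{-\gamma}\Lambda(x)$ for all $x>0$ and $y\ge1$.

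*Proof.* (a) Let $k=\lfloor ck_*\rfloor$ for a small $c=c(s)$. If $k=0$, then $k_*$ is bounded and $\sqrt{dn}\le Cn\mathcal R$. Otherwise $a_k\sqrt n\le Cn\mathcal R$, and it remains to bound $D_k$. Counting monomials gives $D_k\le x^{-k}(1-x)^{-d}$ for $0<x<1$.

If $d\le\log n$, put $\Gamma=n^{1/(2d+2s)}$, so that $\Gamma\ge\Gamma_0:=e^{1/(2+2s)}$. Take $1-x=\Gamma_0^{1/2}/\Gamma$. Then $\log(1/x)\le C/\Gamma$, so $x^{-k}\le e^{Ccd}$. For small $c$,
$$D_k\le\Gamma_0^{-d/4}\Gamma^d\le Cd^{-s}\Gamma^d\le Cn\mathcal R.$$

If $d>\log n$, take $x=\log n/(8d)$. Then $(1-x)^{-d}\le n^{1/7}$ and $x^{-k}\le n^{3c}$. For $c\le1/30$ we get $D_k\le n^{1/4}\le Cn\mathcal R$, because $k_*\le\log n$.

(b) The assertion is clear if $\Lambda(x)=\sqrt{dx}$. Otherwise let $k$ attain the minimum, and put $\eta=y^{-1/(2d_0+2s)}$. Note that $\eta^{d_0}=\eta^{-s}y^{-1/2}=y^{-\gamma}$.

If $\eta k<1$, then $\sqrt{dx/y}\le Ck^sa_k\sqrt{x/y}\le Cy^{-\gamma}a_k\sqrt x$. If $\eta k\ge1$, use $k'=\lceil\eta k\rceil\le k$. Then $a_{k'}\le\eta^{-s}a_k$, and
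$$\frac{D_{k'}}{D_k}\le\prod_{i=1}^{d_0}\frac{k'+i}{k+i}\le(d_0+1)!\,(2\eta)^{d_0}.\qquad∎$$

### 6.2 Independent Blocks

For $X=(z,u)$ put $h_g(X)=\ell(u)-\ell(u-g(z))$. Let $U=\max(1,|u|)$ for the squared loss, and $U=1$ for the check loss. For functions bounded by 2,
$$|h_g-h_{\bar g}|\le6U|g-\bar g|,\qquad 2c_1\|g\|^2\le-\mathbb Eh_g\le C\|g\|^2,\tag{6.3}$$
with a constant $c_1>0$. For the squared loss, $-\mathbb Eh_g=\|g\|^2$. For the check loss, $-\mathbb Eh_g=\mathbb E\int_0^{g(z)}(F(v|z)-\alpha)\,dv$, and Assumption 4.1 applies.

The next claim uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Claim 3 (Block bound).** Let $\Xi_i$ be finitely many independent random lists, each of at most $T$ points $X=(z,u)$. Suppose that:

- all points have $U<2A$, where $A\ge1$;
- the expected total number of points is at most $np$;
- $\mathbb E\sum_i\sum_{X\in\Xi_i}g(z)^2\le n\|g\|^2$ for all $g$.

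Put $S(g)=\sum_i\sum_{X\in\Xi_i}h_g(X)$ and $V=A^2T$. Then for $0<\lambda\le1$ and either sign,
$$\mathbb E\sup_g\{\pm(S-\mathbb ES)(g)-2\lambda n\|g\|^2\}\le C\lambda^{-1}V\Lambda(np/V),\tag{6.4}$$
$$\mathbb E\sup_g|(S-\mathbb ES)(g)|\le C\min\{\sqrt{dVnp},\ Anp\}.\tag{6.5}$$

*Proof.* Let $W_i(g)=\sum_{\Xi_i}g(z)^2$ and $B_i(g)=\pm\sum_{\Xi_i}h_g+\lambda W_i(g)$. The expression in braces in (6.4) is at most
$$\sum_i\big[B_i-\mathbb EB_i-\lambda(W_i+\mathbb EW_i)\big].$$
Replace the expectations by an independent copy, and exchange each list with its copy at random. Then pass from random signs to standard normal variables $\varepsilon_i$ by Jensen's inequality. This bounds the left side of (6.4) by
$$2\,\mathbb E\sup_g\sum_i\big[\sqrt{\pi/2}\,\varepsilon_iB_i(g)-\lambda W_i(g)\big].$$
By (6.3) and Cauchy–Schwarz, $|B_i(g)-B_i(\bar g)|^2\le256\,V\sum_{\Xi_i}(g-\bar g)^2$.

The Sudakov–Fernique inequality says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Vitale, 2000). Apply it conditionally on the lists, with $\rho=128\pi V\sum_i\sum_{\Xi_i}\delta_z$. The last display is at most
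$$2\,\mathbb E\sup_g\Big\{G(g)-\frac{\lambda}{128\pi V}\|g\|_\rho^2\Big\}.$$
Since $\mathbb E\sqrt M\le C\sqrt{Vnp}$, Claim 1 bounds this by $C(VD_k/\lambda+a_k\sqrt{Vnp})$ for every $k$, and also by $C\sqrt{dVnp}$. This proves (6.4).

The same argument with $\lambda=0$ gives the first bound in (6.5). The second follows from $|h_g|\le24A$. ∎

### 6.3 Proof of Theorem 2.2 and Corollary 2.3

*Step 1: reduction to an empirical process.* Write $\phi_0$ as the mean of a random function $\pm a(1+|\omega|_\chi)^{-s}\cos(\omega'z+b)$ with $0\le a\le1$. Some average of $N$ independent copies lies within $N^{-1/2}$ of $\phi_0$ in $L^2(\mu)$. Deleting the terms with $|\omega|_\chi>N^{1/(2s)}$ changes it by at most $N^{-1/2}$. Call the result $\phi_0+g^*$. Then $\|g^*\|^2\le4/N$, and replacing $\cos$ by $\mathrm c_N$ in it gives a member of $\Theta_N$.

Conversely, replace $\mathrm c_N$ by $\cos$ in $\hat\phi$ and call the result $\phi_0+\tilde g$, so that $\tilde g\in\mathcal G$. Both replacements change the function by at most $1/(8N)$. By (2.1) and (6.3),
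$$\mathbb E\sum_th_{\tilde g}(X_t)\ge\mathbb E\sum_th_{g^*}(X_t)-Cn/N\ge-C'n/N.$$
Put $Z(g)=\sum_t(h_g(X_t)-\mathbb Eh_g)$. For every $g$ we have $\sum_th_g(X_t)\le Z(g)-2c_1n\|g\|^2$. Hence
$$c_1n\,\mathbb E\|\tilde g\|^2\le\mathbb E\sup_g\{Z(g)-c_1n\|g\|^2\}+Cn/N.\tag{6.6}$$
It remains to bound this expected supremum by $Cn(\mathcal R+\mathcal E)$.

*Step 2: coupling across block lengths.* We use a range of block lengths, as do Doukhan, Massart and Rio (1995). Cut $\{1,\dots,n\}$ into consecutive blocks of length $2^j$, the last possibly shorter. A *level $j$ sample* has independent blocks, each distributed as in the original series. Level $0$ is i.i.d., and level $\lceil\log_2n\rceil$ is the original sample.

We need the maximal coupling theorem of Goldstein (1979). Two random sequences in a Polish space can be coupled so that, for all $\tau$ simultaneously, the probability of a disagreement at some index $\ge\tau$ equals the total variation distance between the laws of their tails from $\tau$ on.

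Take a block of level $j+1$. Let $P$ be its first $2^j$ observations and $X_1,\dots,X_m$ the remaining ones. Apply the theorem to the sequence $(X_1,\dots,X_m,P,P,\dots)$ and to its version in which $P$ is independent of the rest. The two copies of $P$ agree almost surely. We obtain $(X_1',\dots,X_m')$, independent of $P$ and distributed as $(X_1,\dots,X_m)$, with
$$\mathbb P(X_\tau\ne X_\tau')\le\beta(\tau)\qquad\text{for all }\tau .$$
Doing this independently in each block couples level $j+1$ with level $j$. At most $n/2^j$ blocks have $m\ge1$. Glue these couplings together, and let $Z_j$ be the process $Z$ computed from level $j$. Then
$$Z=Z_0+\sum_j(Z_{j+1}-Z_j).$$

Only positions with $X_\tau\neq X_\tau'$ contribute to $Z_{j+1}-Z_j$. Sort the points $X_\tau$, and separately the points $X'_\tau$, at these positions according to
$$T\le\tau<2T,\qquad A\le U<2A,$$
where $T\le2^j$ and $A$ run over $1,2,4,\dots$. The means of the resulting signed sums converge absolutely and add up to zero, so each sum may be centred. Split $Z_0$ by the size of $U$ in the same way, with $j=0$ and $T=1$.

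Thus $Z$ is a sum of *pieces* $\pm(S-\mathbb ES)$, at most three for each triple $(j,T,A)$. Within a piece each time index occurs at most once, and every level has the stationary marginal law. Also $\mathbb P(U\ge A)\le A^{-q}$. So Claim 3 applies to each piece, with
$$p=2^{-j}T\min(T^{-\xi},A^{-q})$$
up to the factor $\max(1,\beta_0)$, which affects only constants. If $q=\infty$, only $A=1$ occurs, and we read $A^{\pm q}$ as 1.

*Step 3: summation for $\theta<1$.* Since $V=A^2T\le\max(T^\xi,A^q)^\theta$, we can write $p=V^{-1/\theta}/y$ with $y\ge1$.

Given $V$, at most $(i+1)^2$ triples have $y\le2^i$. Indeed, $y\le2^i$ forces $T^\xi\le2^iV^{1/\theta}$ and $A^q\le2^iV^{1/\theta}$. Together with $T=V/A^2$, this confines $\log_2T$ to an interval of length $\theta i\le i$. It also forces $1\le2^j/T\le2^i$.

We next find $\epsilon>0$ and $V_*\ge1$ such that
$$V\Lambda(np/V)\le Cn(\mathcal R+\mathcal E)\,y^{-\epsilon}\min(V/V_*,V_*/V)^\epsilon.\tag{6.7}$$
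Let $d_0$ be the least positive integer with $\theta<d_0/(d_0+2s)$. It depends only on $\theta$ and $s$.

Suppose $d\ge d_0$, and put $\gamma=d_0/(2d_0+2s)$. Then $\gamma(1+1/\theta)>1$. Claim 2 gives
$$V\Lambda(np/V)\le CV^{1-\gamma(1+1/\theta)}y^{-\gamma}\,n\mathcal R,$$
which is (6.7) with $V_*=1$.

Suppose $d<d_0$, so that $d$ is bounded, and put $\gamma=d/(2d+2s)$. Then $\Lambda(x)\le C\min(x^\gamma,x^{1/2})$, as one sees by taking $k=\lceil x^{1/(2d+2s)}\rceil$ for $x\ge1$. Let $V_*=n^{\theta/(1+\theta)}=n\mathcal E$, so that $np/V=(V_*/V)^{1+1/\theta}/y$. Outside the critical case,
$$\gamma(1+1/\theta)<1<(1+1/\theta)/2.$$
Using the exponent $\gamma$ for $V\le V_*$ and the exponent $1/2$ for $V>V_*$ gives (6.7).

Now give each piece the weight
$$\lambda=c\,(1+|\log(V/V_*)|)^{-2}(1+\log y)^{-4}.$$
Since $V$ is a power of two, the count above shows that $\sum2\lambda\le c_1$ for small $c$. Add up the bounds (6.4). The geometric decay in (6.7) absorbs the factors $\lambda^{-1}$ and $(i+1)^2$, so the total is at most $Cn(\mathcal R+\mathcal E)$.

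In the critical case $\theta=d/(d+2s)$, only the decay in $V\le V_*$ is lost. This costs a factor $\sum_{V\le V_*}(1+\log(V_*/V))^2\le C(\log n)^3$.

*Step 4: summation for $\theta>1$.* Here $0<\kappa<1/2$. Put $\delta=d/n$. For every $\eta\in(0,1/2]$, (6.5) bounds a piece by
$$CnAp\,(\delta T/p)^\eta=Cn\,\delta^\eta AT^\eta p^{1-\eta}.$$
Sum over $j$, and over the pairs $(A,T)$ with $2^i\le\max(T^\xi,A^q)<2^{i+1}$. These geometric sums give at most
$$C_\eta\,n\delta^\eta\,2^{i(1/q+\eta/\xi+\eta-1)}=C_\eta\,n\delta^\kappa\big(\delta\,2^{i(1+1/\xi)}\big)^{\eta-\kappa}.$$
Choose $\eta=1/2$ when the last bracket is at most one, and $\eta=\kappa/2$ otherwise. The sum over $i$ is at most $Cn\delta^\kappa=Cn\mathcal E$. With (6.6) and $|\hat\phi-\phi_0-\tilde g|\le1/(8N)$, this proves the theorem.

*Step 5: the linear part.* For Corollary 2.3, add the coordinates of $x$ to the range of $\Pi$ in Claim 1. Then $Q$ annihilates the linear part, and the rank of $\Pi$ grows by at most $\dim x$. The functions $g$ are now bounded by 4. Everything else is unchanged up to constants.

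Finally, $\|x'\zeta+g(z)\|^2\ge\zeta'\,\mathbb E\mathrm{Var}(x|z)\,\zeta$ for all $\zeta$ and $g$. This transfers the bound to $\hat\zeta$, and then to $\hat\phi$. ∎

### 6.4 Proof of Theorem 3.1: Independent Data

For $|\phi|\le1/8$ and $A\ge1$, define a conditional law $\mathsf K(\phi,A)$ of $Y$ given $z$.

- For the squared loss it is the law on $\{\pm A/4\}$ with mean $\phi(z)$. Then $|u|\le A/2$.
- For the check loss only $A=1$ is used. It is the unit-variance normal law with $\alpha$-quantile $\phi(z)$.

In both cases the Kullback–Leibler divergence from $\mathsf K(0,A)$ is at most $16\phi(z)^2/A^2$.

Klusowski and Barron (2017) pack sums of orthogonal sinusoids. To capture the logarithm in $\mathcal R$ we use a much larger, non-orthogonal family. Write $\hat\mu(\omega)=\int e^{i\omega'z}\mu(dz)$.

**Claim 4 (Random packing).** Let $\mu$ be a law on $\chi$, and $\nu$ a law on $\{|\omega|_\chi\le R\}$ with $R\ge1$. Let $H\ge130$ and $m=\lceil R^{-s}\sqrt{n/H}\,\rceil$. Suppose that $R^{-s}\sqrt{n/H}\ge c'>0$ and
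$$\sup_{\bar\omega\in\mathbb R^d}\int\big[\cosh(H|\hat\mu(\omega-\bar\omega)|)-1\big]\,\nu(d\omega)\le\frac1m.\tag{6.8}$$
Then the minimax risk for independent data with design $\mu$ is at least $cR^{-s}\sqrt{H/n}$, where $c=c(s,c')$.

*Proof.* Let $\psi(z)=\cos(\omega'z+b)$, with $\omega\sim\nu$ and an independent uniform phase $b$. Fix $\bar\psi=\cos(\bar\omega'z+\bar b)$. The inner product $\langle\psi,\bar\psi\rangle$ in $L^2(\mu)$ has a symmetric law, and
$$|\langle\psi,\bar\psi\rangle|\le\tfrac12|\hat\mu(\omega-\bar\omega)|+\tfrac12|\hat\mu(\omega+\bar\omega)|.$$
By convexity and (6.8), $\mathbb Ee^{H\langle\psi,\bar\psi\rangle}\le1+1/m$.

Let $f$ be a sum of $m$ independent copies of $\psi$, and put $\mathcal M(f)=\mathbb E_\psi e^{H\langle f,\psi\rangle}$. Then
$$\mathbb E\mathcal M(f)\le e,\qquad\mathbb E\|f\|^2=m/2,\qquad\mathbb E\|f\|^4\le\int\mathbb Ef^4\,d\mu\le3m^2/4.$$
Call $f$ *good* if $m/4\le\|f\|^2\le24m$ and $\mathcal M(f)\le48e$. By the Paley–Zygmund and Markov inequalities, $f$ is good with probability at least $\frac1{12}-\frac2{48}=\frac1{24}$.

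Fix a good $f$, and draw a new sum $\tilde f$. If $\|\tilde f-f\|\le\sqrt m/4$, then $\langle f,\tilde f\rangle\ge\|f\|(\|f\|-\sqrt m/4)\ge m/8$. This has probability at most $e^{-Hm/8}(48e)^m$. A maximal $\sqrt m/4$-separated set of good functions therefore has at least
$$\tfrac1{24}\,e^{Hm/8}(48e)^{-m}\ge e^{Hm/16}$$
elements.

Multiply these functions by $\eta=c''R^{-s}/m\le c''\sqrt{H/n}$. For small $c''$ they lie in $\mathcal B^s(\chi)$ and are bounded by $1/8$. With responses from $\mathsf K(\eta f,1)$, the divergence of the sample from that with $\phi=0$ is at most $384\,n\eta^2m\le Hm/64$. Fano's inequality bounds the risk below by a constant times $\eta^2m\ge cR^{-s}\sqrt{H/n}$. ∎

*Convex bodies.* Let $d\le C_2\log n$, where $C_2\ge1$ is an absolute constant chosen below. Take $\mu$ uniform on $\chi$ and $\nu$ uniform on $\{|\omega|_\chi\le R\}$.

The sharp Hausdorff–Young inequality (Beckner, 1975) states that the Fourier transform with kernel $e^{2\pi i\omega'z}$ maps $L^{r'}$ to $L^r$ with norm $(r'^{1/r'}/r^{1/r})^{d/2}$, where $r\ge2$ and $1/r+1/r'=1$. Since $r'^{\,r-1}\le e$, it gives
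$$\int|\hat\mu(\omega)|^r\,d\omega\le(2\pi)^d(e/r)^{d/2}/\mathrm{vol}(\chi).$$

Let $\bar\chi$ be the convex hull of $\chi\cup-\chi$. Its polar body $\bar\chi^\circ$ is the unit ball of $|\cdot|_\chi$. Rogers and Shephard (1957) give $\mathrm{vol}(\bar\chi)\le\mathrm{vol}(\chi-\chi)\le4^d\,\mathrm{vol}(\chi)$. Bourgain and Milman (1987) give $\mathrm{vol}(\bar\chi)\,\mathrm{vol}(\bar\chi^\circ)\ge(c/d)^d$. Hence
$$\int|\hat\mu(\omega-\bar\omega)|^r\,\nu(d\omega)\le(Cd/R)^d\,r^{-d/2}.$$

Take $H=130d+\frac14d\log d$. Splitting the sum at $r=\sqrt d$,
$$\sum_{r\ge2}\frac{H^r}{r!}\,r^{-d/2}\le eH^{\sqrt d}+d^{-d/4}e^H\le C^d.$$
The left side of (6.8) is thus at most $(C_1d/R)^d$ for an absolute constant $C_1\ge1$.

Let $\Gamma=n^{1/(2d+2s)}$ and $R=2C_1d\,\Gamma$. Then $m\le2\Gamma^d\le(2\Gamma)^d$, so (6.8) holds. Since $d\le C_2\log n$, $\Gamma$ is at least a constant greater than one. So $R^{-s}\sqrt{n/H}=c\,\Gamma^d/(d^s\sqrt H)$ is bounded below. Finally, $R\asymp k_*$ and $H\asymp d\log(1+k_*\wedge d)$ in this range. Claim 4 gives the lower bound $c\mathcal R$.

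*The $\ell_1$ ball with $d>C_2\log n$.* Let $k=\lceil C_3k_*\rceil$ for a large absolute constant $C_3$, and set $C_2=e(16C_3)^2$. Then $C_3/2\le k\le2C_3\log n$.

Let $\mu$ be the law of the average of $k$ independent vectors, each uniform on $\{\pm e_1,\dots,\pm e_d\}$. Let $\nu$ be uniform on $[-\pi k,\pi k]^d$, so that $R=\pi k$. Put $H=\frac1{16}d\log k\ge130$. By periodicity, the left side of (6.8) equals
$$\mathbb E\big[\cosh(H|\Phi|^k)-1\big],\qquad\Phi=\frac1d\sum_{i=1}^d\cos\vartheta_i,$$
where $\vartheta$ is uniform on $[-\pi,\pi]^d$.

First consider the event $|\Phi|>1-k^{-1/2}$. We have $1-\cos\vartheta_i\ge2\vartheta_i^2/\pi^2$, and a Euclidean ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. By the symmetry of $\Phi$, the event has probability at most $2(3k^{-1/2})^{d/2}$. Its contribution is at most $2\cdot3^{d/2}k^{-3d/16}\le e^{-d}$.

On the complement, $H|\Phi|^k\le H\Phi^2e^{-(k-2)/\sqrt k}\le d\Phi^2/8$, because $k$ is large. Using $\cosh x-1\le x^2e^x$ and $x^k\le k^ke^x$,
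$$\cosh(H|\Phi|^k)-1\le H^2\Phi^{2k}e^{d\Phi^2/8}\le H^2(8k/d)^k\,e^{d\Phi^2/4}.$$
Hoeffding's bound $\mathbb P(|\Phi|>x)\le2e^{-dx^2/2}$ gives $\mathbb Ee^{d\Phi^2/4}\le3$. The choice of $C_2$ gives $8k/d\le(ed/\log n)^{-1/2}$, so $(8k/d)^k\le n^{-C_3/2}$.

Since $H\le n^2$, the total is at most $e^{-d}+3n^{4-C_3/2}\le1/n\le1/m$. This proves (6.8).

The quantity $R^{-s}\sqrt{n/H}$ is bounded below, because $k\le C\log n$ when $d\le\sqrt n$ and $k\le C$ when $\sqrt n<d\le n$. Claim 4 again gives $c\mathcal R$. ∎

### 6.5 Proof of Theorem 3.1: Dependent Data

Markov chains with long holding times are a classical source of examples for mixing sequences (Doukhan, Massart and Rio, 1994). We use the following one.

Fix laws $P_0,P_1$ for $(z,Y)$ and a number $T\in[1,n]$. Let $p=c_2T^{-\xi}$, with $c_2\le1/6$ small. The state is $(I,z,Y)$ with $I\in\{0,1\}$. A state with $I=1$ is kept with probability $1-1/T$. In all other cases a fresh state is drawn: $I=1$ with probability
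$$w=\frac{p}{p+T(1-p)}\le\frac{2p}T,$$
and then $(z,Y)\sim P_I$. Under the stationary law, $I=1$ with probability $p$. We call a fresh state with $I=1$, together with its repetitions, an *episode*. The sample meets on average at most $p+nw\le3np/T$ episodes.

The two-state chain $I_t$ has second eigenvalue $(1-w)(1-1/T)$. An initial episode survives $\tau$ steps with probability $(1-1/T)^\tau$. After a fresh draw, $(z,Y)$ has law $P_I$ given $I$. So the distance to stationarity after $\tau$ steps is at most $pe^{-\tau/T}$ from a state with $I=0$, and at most $2e^{-\tau/T}$ from a state with $I=1$. Averaging,
$$\beta(\tau)\le3pe^{-\tau/T}\le\beta_0\tau^{-\xi}$$
for small $c_2$. Assumption 2.1 therefore holds.

*The case $\theta<1$.* Put $T=\mathcal E^{-1/\xi}$ and $A=\mathcal E^{-1/q}$. Then $p=c_2\mathcal E$ and $np/T=c_2A^2$. Choose $\omega$ and $z_1\in\chi$ with $|\omega|_\chi=\omega'z_1=1$. We compare
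$$\phi=0\qquad\text{and}\qquad\phi=2^{-s-3}\sin(\omega'z).$$
Under $P_0$ let $z=0$ and $Y\sim\mathsf K(0,1)$. Under $P_1$ let $z=z_1$ and $Y\sim\mathsf K(\phi,A)$.

For finite $q$ we have $\mathbb E|u|^q\le2^{-q}(1+pA^q)\le1$. For $q=\infty$ the error assumption holds because $A=1$. The two hypotheses differ only in one response per episode. Their divergence is therefore at most $(3np/T)\cdot16\phi(z_1)^2/A^2\le1$, while their squared distance is at least $cp$. Le Cam's two-point bound gives a risk of at least $c\mathcal E$.

*Unobserved signs.* For the remaining cases, let $A\ge1$ with $Ap\le1$. Suppose that there are points $z_1,\dots,z_m$ and, for every $v\in\{\pm1\}^m$, a function $\phi_v\in\mathcal B^s(\chi)$ with $\phi_v(z_i)=av_i$. If $Ap<1$, suppose also that $\phi_v(0)=0$.

Under $P_1$, choose $i$ uniformly and let $(z,Y)=(z_i,Aav_i)$. Under $P_0$, let $Y=0$, and let $z$ be a uniformly chosen $z_i$ with probability $(A-1)p/(1-p)$ and $0$ otherwise. Each $z_i$ has stationary mass $Ap/m$, and the conditional mean of $Y$ is $\phi_v$.

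Give $v$ the uniform prior, and suppose that $3np/T\le m/2$. On average at least half of the points are visited by no episode. The signs at those points remain uniform given the data. Hence every estimator has risk at least
$$Ap\,a^2/2.\tag{6.9}$$

*The case $\theta>1$.* On the $\ell_1$ ball take $m=d$, $z_i=e_i$ and $\phi_v(z)=2^{-s-1}\sin(v'z)$, so that $a=2^{-s-1}\sin1$. Put $T=(n/d)^{1/(1+\xi)}$ and $A=T^{\xi/q}$. Then $3np/T\le d/2$ and $Ap=c_2\mathcal E$.

For finite $q$ we have $\mathbb E|u|^q\le a^q(1+pA^q)\le1$, and for $q=\infty$ we have $u=0$. For the check loss, add independent unit-variance normal errors with $\alpha$-quantile zero. This neither increases $\beta(\tau)$ nor reveals any sign. Now (6.9) gives $c\mathcal E$. Together with Section 6.4, this proves Theorem 3.1 and completes the proof of Theorem 4.1. ∎

### 6.6 Proof of Proposition 3.2

Let the $z_i$ be the $m=J^d$ points of the grid $\{0,1/J,\dots,(J-1)/J\}^d$. By Parseval's identity, the discrete Fourier coefficients of a sign pattern on this grid have absolute sum at most $\sqrt m$. The frequencies satisfy $|\omega|_\chi\le2\pi dJ$. Taking real parts, the functions $\phi_v\in\mathcal B^1(\chi)$ exist whenever $a\le c_d\,m^{-1/2-1/d}$.

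Use the construction behind (6.9) with
$$p=c_d'\,m^{-(d+2)/d},\qquad A=1/p,\qquad a^2=\frac p{1-p},\qquad T=(c_2/p)^{1/\xi},$$
where $c_d'$ is small. At every grid point the conditional variance is $a^2(1/p-1)=1$.

Choose the least $J$ with $3np/T\le m/2$. Then $p\asymp n^{-1/(1+1/\xi+d/(d+2))}$, and $1\le T\le n$ for large $n$. By (6.9) the risk is at least $p/2$.

Finally, this exponent is smaller than $(d+3)/(2d+4)$ exactly when
$$\frac1\xi>\frac{d+1}{d+3}-\frac d{d+2}=\frac2{(d+2)(d+3)}.\qquad∎$$
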